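\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry,natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}

\title{How Much of the True Block Can Two Nodes Confirm?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gans and Holden propose committing a block when two nodes independently report it, with the proposer allowed a second guess after a mismatch. We ask how much of the true block can be committed when each node misses a few transactions. We assume independent losses, a backlog of transactions and a public random seed, and take the limit of large blocks and then of few losses per block. Sincere reporting is an equilibrium, but it fails twice as often as necessary. With two guesses, retaining any positive fraction of the true block raises the failure rate at first order. With three, half can be retained at no first-order cost, by reporting a linear dependency among transaction hashes. With $L\ge3$ guesses, the fraction that can be retained at no first-order cost is at most $1-1/(L-1)$, and this bound is attained if and only if $L-1$ is a prime power. For those $L$, and for $L=2$, we determine the cost of every larger fraction within a factor of eight.
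\end{abstract}

\newpage

\section{Introduction}

A blockchain protocol cannot observe which transactions are waiting to be processed. It has to ask its nodes. \cite{gans2022} show how few nodes it might need to ask. In their Simultaneous Report mechanism, a proposer and a confirmer each name a block, which is committed if the reports coincide. Otherwise both are fined, and the proposer, who learns only that there was a mismatch, guesses once more. The aim is to commit the \textit{true block}, made up of the transactions that were broadcast first.

Their analysis takes the true block to be common knowledge, and they conjecture that the mechanism tolerates imperfect information. Exact matching is, however, a demanding test. A block contains many transactions, and a node that has missed one does not know that it has done so. Nodes that are fined for disagreeing will look for a way of assembling blocks that is insensitive to such losses, whether or not it produces the true block.

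This paper asks how much of the true block survives when the nodes make agreement as likely as they can. Suppose that blocks are large and that each node misses transactions independently, at a small rate of $\lambda$ per block. The mechanism must fail with probability at least about $\lambda$, because the proposer may lack something that the confirmer reported. If each node sincerely reports its oldest transactions, it fails with probability about $2\lambda$. Call a fraction $\varphi$ of the true block \textit{free} if the nodes can retain that fraction and still fail with probability $\lambda+o(\lambda)$.

We find that the answer depends on the number of guesses, $L$, that the proposer is allowed:
\begin{center}
\begin{tabular}{l|ccccccc}
Guesses & 2 & 3 & 4 & 5 & 6 & 7 & 8\\ \hline
Supremum of free fractions & $0$ & $1/2$ & $2/3$ & $3/4$ & $4/5$ & in $[4/5,\,5/6)$ & $6/7$
\end{tabular}
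\end{center}
In the original mechanism no positive fraction is free. For $L\ge3$, no fraction above $1-1/(L-1)$ is free, and that fraction is free exactly when $L-1$ is a prime power. The rule that attains it has each node find a linear dependency among the hashes of its transactions over a finite field. The appearance of fields is unavoidable: from any rule that attains the bound with $L\ge4$, we extract a finite projective space.

We also measure the cost of going further. When $L=2$ or $L-1$ is a prime power, we determine the first-order cost of every fraction within a factor of eight. At the fractions $1-1/Q$, with $Q$ a prime power, we find the exact order in $\lambda$ of the avoidable failure probability for every $L$.

The environment is deliberately simple. Nodes agree on the time stamps of the transactions they see, there is a backlog, and any selection of transactions is valid. Our impossibility results cover all strategies, in equilibrium or not. The rules that attain the bound are approximate equilibria, and we make no claim of uniqueness.

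The mechanism descends from \cite{moore1988} and \cite{chen2023}. Work on its robustness, following \cite{aghion2012}, asks whether truthful equilibria survive small perturbations of information. Here sincerity does survive, and the issue is what it costs. The closest mathematical work concerns agreement without communication. \cite{broder1997} has two parties choose from their sets by common random priorities, and \cite{bavarian2020} prove this optimal for choosing one element from independently thinned sets. \cite{li2021} and \cite{rowan2025} give guarantees for random priorities when one party submits a list. We use random priorities for two guesses. For every fixed $L$, however, that rule pays a first-order cost for any positive fraction of the true block, and our algebraic rule removes this cost. Set reconciliation \citep{minsky2003} also uses finite fields, but has the parties exchange information about their sets. We credit other ingredients where they are used.

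Section 2 describes the model and constructs reporting rules. Section 3 establishes the limits on all rules, and Section 4 concludes.

\section{Reporting Rules for Lossy Mempools}

\subsection{The Mechanism with Missed Transactions}

Pending transactions are identified with their time stamps, which form a Poisson process of rate one on $[0,\infty)$. A \textit{block} is a set of $k$ transactions, and the true block, $M_T$, consists of the $k$ oldest. Each node receives each transaction independently with probability $p=e^{-\lambda/k}$, where $\lambda>0$. The proposer receives the set $A$ and the confirmer the set $B$. A node can report only transactions it has received. The nodes may use private coins and a public random seed, all independent of the transactions and losses.\footnote{Our rules use the seed to give independent random labels to transactions or blocks. Formally, these are attached to time stamps rounded to multiples of $k^{-3}$. The rules use only $[0,k^2]$, where rounding separates all transactions with probability tending to one.}

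The mechanism with $L$ guesses runs as follows:
\begin{enumerate}
\item The confirmer submits a sealed block, $M_c$, and the proposer submits a first guess.
\item If they match, the block is committed and the proposer earns $R>0$.
\item Otherwise each is fined $F>0$, and the proposer makes up to $L-1$ further guesses, learning only whether each one matches.
\item If one matches, it is committed, the proposer earns $R$ and the confirmer's fine is returned. If none does, the round \textit{fails}.
\end{enumerate}
The case $L=2$ is one round of the mechanism of \cite{gans2022}. The proposer's strategy amounts to an ordered list of $L$ blocks. If $P_j$ is the probability of a match within $j$ guesses, the proposer's payoff is $RP_L-F(1-P_1)$ and the confirmer's is $-F(1-P_L)$.

A node's \textit{sincere} report consists of the $k$ oldest transactions it holds.

\begin{proposition}\label{sincere}
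Every pair of strategies fails with probability at least $1-e^{-\lambda}$. For $k\ge L$, there is a Bayesian equilibrium in which both first reports are sincere. For fixed $L$, its failure probability tends to $1-e^{-2\lambda}$ as $k\to\infty$.
\end{proposition}

\begin{proof}
Given the confirmer's information, each member of $M_c$ lies in $A$ independently with probability $p$. Hence
\begin{equation}\label{floor}
\Pr(M_c\not\subseteq A)=1-e^{-\lambda},
\end{equation}
which proves the first claim.

Fix a node's information and a block $S$ that it holds. Let $\tau$ be the newest time stamp in $S$, and let $j$ count the node's transactions that are older than $\tau$ and outside $S$. The corresponding count $Y$ for the other node is the sum of independent $\mathrm{Binomial}(j,p)$ and $\mathrm{Poisson}(p(1-p)\tau)$ variables. Its law depends on $S$ only through $\tau$, and is stochastically increasing in $\tau$.

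A sincere confirmer reports $S$ with probability $e^{-\lambda}\Pr(Y=0)$. It is therefore optimal for the proposer to guess sincerely first, and then to try a privately drawn uniform sample of $L-1$ of the other $k$ blocks within its $k+1$ oldest transactions. Against this list, a report $S$ is matched with probability
\[
e^{-\lambda}\Big(\Pr(Y=0)+\tfrac{L-1}{k}\Pr(Y=1)\Big).
\]
This is the expectation of a nonincreasing function of $Y$, so the sincere report maximizes it. For that report $j=0$ and $\tau/k\to1$ in probability, which gives the limit $e^{-2\lambda}$.
\end{proof}

Sincere reporting has two sources of failure. The proposer may have missed a transaction, which no strategy can repair. Or the confirmer may have missed one, leaving the proposer with $k$ equally plausible corrections. A good convention makes many different losses lead to the same correction.

To state the problem, fix $L$ and $\lambda$, and call a sequence of strategy pairs indexed by $k$ a \textit{rule}. A rule has \textit{fidelity} $\varphi$ if there are integers $s_k\le k$, with $s_k/k\to\varphi$, such that the probability of committing a block with fewer than $s_k$ members of $M_T$ tends to zero. The \textit{avoidable failure} at fidelity $\varphi$ is
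\[
\Delta_L(\varphi,\lambda)=\inf_{\text{rules of fidelity }\varphi}\ \limsup_{k\to\infty}\ \Pr(\text{failure})-(1-e^{-\lambda}).
\]
It is nonnegative, nondecreasing in $\varphi$ and nonincreasing in $L$. Fidelity $\varphi$ is \textit{free} if $\Delta_L(\varphi,\lambda)=o(\lambda)$ as $\lambda\to0$.

We write $W=[0,k]$. With probability tending to one, $M_T$ and the set of transactions in $W$ differ in at most $k^{2/3}$ members, so fidelity can be measured by counting transactions in $W$.

\subsection{An Algebraic Reporting Rule}

Let $\F$ be a field with $Q$ elements. The seed gives each transaction $x$ a sequence $h_1(x),h_2(x),\dots$ of independent uniform elements of $\F$. For a finite set $X$ of transactions, consider the decreasing chain of subspaces
\[
\Big\{v\in\F^X:\ \sum_{x\in X}v_xh_i(x)=0\text{ for }i=1,\dots,n\Big\},\qquad n=0,1,2,\dots
\]
The dimension falls by at most one at each step and almost surely reaches zero. Let $V^j(X)$ be the subspace of dimension $j$ in the chain.\footnote{For $Q=2$, the support of $V^1(X)$ is the nonempty subset whose hashes have the lexicographically smallest exclusive-or. \cite{bellare1997} use Gaussian elimination in a similar way to attack exclusive-or hashing.}

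Fix $\gamma\in[0,1]$ and an integer $r\ge1$. Let $W_0=[0,\gamma k]$, and let $W_1$ be the interval immediately after it of length $(1-\gamma)k\frac{Q}{Q-1}+k^{2/3}$. The \textbf{algebraic rule} is:
\begin{enumerate}
\item A node converts a one-dimensional subspace into a block by taking its support, adding all the transactions it holds in $W_0$, and keeping the $k$ oldest.
\item The confirmer reports the block obtained from $V^1(B\cap W_1)$.
\item The proposer guesses the blocks obtained from the one-dimensional subspaces of $V^r(A\cap W_1)$, beginning with $V^1(A\cap W_1)$.
\end{enumerate}
A node that has too few transactions for one of these steps reports sincerely. The rule uses $1+Q+\dots+Q^{r-1}$ guesses.

\begin{proposition}\label{algebraic}
Let $Q$ be a prime power, $r\ge1$ and $L\ge1+Q+\dots+Q^{r-1}$. For $\varphi\in[1-1/Q,1]$,
\[
\Delta_L(\varphi,\lambda)\le\big(1-Q(1-\varphi)\big)\lambda+\frac{(2\lambda)^r}{r!}.
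\]
In particular, fidelity $1-1/Q$ is free with $Q+1$ guesses.
\end{proposition}

\begin{proof}
For $Y\subseteq X$, regard $\F^Y$ as a subspace of $\F^X$. The chain for $Y$ is the chain for $X$ intersected with $\F^Y$. This has two consequences:
\begin{itemize}
\item[(a)] If $V^1(X)$ is supported in $Y$, then $V^1(Y)=V^1(X)$.
\item[(b)] If $|X\setminus Y|<r\le|X|$, then $V^r(X)\cap\F^Y$ is a nonzero member of the chain for $Y$. Hence $V^1(Y)\subseteq V^r(X)$.
\end{itemize}

Take $\gamma=1-Q(1-\varphi)$, and let $Z$ be the union of $B\cap W_0$ and the support of $V^1(B\cap W_1)$. The law of the chain is invariant under invertible linear maps, so this subspace is spanned by a uniform nonzero vector. Thus $Z$ is within $o(1)$ in total variation of a Poisson process with rate $p$ on $W_0$ and rate $p(1-1/Q)$ on $W_1$. With probability tending to one, therefore, $k\le|Z|\le k+k^{2/3}$. Moreover, in probability,
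\[
|Z\cap W|/k\to\gamma+(1-\gamma)(1-1/Q)=\varphi .
\]
The confirmer discards only $o(k)$ members of $Z$, so the rule has fidelity $\varphi$.

Suppose that $Z\subseteq A$, that $A\setminus B$ has no member in $W_0$, and that it has fewer than $r$ members in $W_1$. The nodes then hold the same transactions in $W_0$, and (a) and (b) give
\[
V^1(B\cap W_1)=V^1(A\cap B\cap W_1)\subseteq V^r(A\cap W_1).
\]
So $M_c$ is on the proposer's list. Up to terms that vanish as $k\to\infty$, the three conditions fail with probabilities at most $1-e^{-\lambda}$, $\gamma\lambda$ and $(2\lambda)^r/r!$. The last bound holds because the relevant count is Poisson with mean at most $2\lambda+o(1)$.
\end{proof}

The case $Q=r=2$, $\gamma=0$ shows the idea. The proposer holds two dependencies, $v$ and $w$, and guesses $v$, $w$ and $v+w$. Each uses about half of the transactions in the window. At every coordinate at least one of the three vanishes. Whichever single transaction the confirmer has missed, the dependency it finds is one of these three.

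When $\gamma=0$ and $r\ge2$, the rule has two further properties:
\begin{itemize}
\item It needs a backlog of at most about two blocks, and Gaussian elimination computes it in $O(k^3)$ expected field operations.
\item In the large-block limit, it gives each node a payoff within $O((R+F)\lambda^2)$ of the highest that any pair of strategies could give it. No deviation gains more than that.
\end{itemize}
To verify the second property, note that $P_L$ is within $O(\lambda^2)$ of its upper bound $\pi=e^{-\lambda}$. By (a), the first reports match whenever each node holds the other's support, so $P_1\ge1-2\lambda-o(1)$. Under any strategies, the first reports are independent given the transactions and the seed, and each takes any particular value with probability at most $\pi$. For $\pi\ge1/2$, the Cauchy--Schwarz inequality then gives $P_1\le\pi^2+(1-\pi)^2=1-2\lambda+O(\lambda^2)$.

\subsection{A Rule for Two Guesses}

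For the original mechanism we apply the random priorities of \cite{broder1997} to whole blocks.

\begin{proposition}\label{two}
For every $\varphi\in[0,1]$, $\Delta_2(\varphi,\lambda)\le\varphi^2\lambda+\lambda^2$.
\end{proposition}

\begin{proof}
For $\varphi=1$, use sincere reporting. Otherwise let $s=\lfloor\varphi k\rfloor$, and call a block a candidate if it has $s$ members in $W$ and $k-s$ in $(k,k^2]$. The seed ranks candidates uniformly at random. With probability tending to one, each node holds at least two. The confirmer reports its best candidate, and the proposer guesses its best two, $S$ and $S'$. This rule has fidelity $\varphi$.

If $M_c\subseteq A$ and $B$ contains $S$ or $S'$, then $M_c$ is one of the guesses. If $B$ contains neither, it misses a member of $S\cap S'$, or it misses members of both $S\setminus S'$ and $S'\setminus S$. The second event has probability at most $\lambda^2$. Given $A$, the guesses are a uniform pair of distinct candidates, so their expected overlap is at most
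\[
\frac{s^2}{|A\cap W|}+\frac{(k-s)^2}{|A\cap(k,k^2]|}=(\varphi^2+o(1))k
\]
with probability tending to one. As $1-p\le\lambda/k$, the first event has probability at most $\varphi^2\lambda+o(1)$. Adding (\ref{floor}) completes the proof.
\end{proof}

Here too $P_1\ge1-2\lambda-o(1)$. For small $\lambda$ and large $k$, both nodes therefore prefer this rule with $\varphi=0$ to the sincere equilibrium, although it passes over almost all of the true block. Longer lists do not make positive fidelity free under this rule: a given transaction in $W$ lies in all of the proposer's best $L$ candidates with probability tending to $\varphi^L$.

\section{Limits on Fidelity}

If the confirmer misses one transaction, some guess must omit it. Since each guess omits at most a fraction $1-\varphi$ of the true block, this suggests the bound $\varphi\le1-1/L$. With two guesses it would permit the proposer to try each half of the true block in turn. The difficulty is that the confirmer cannot tell which half it holds in full. We show that this ignorance costs a whole guess.

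\subsection{A Guessing Problem}

We abbreviate set union and difference by $+$ and $-$. Let $X$ consist of $m+r$ independent uniform points of an interval, and let $D$ be a uniform $r$-subset of $X$. A \textit{scheme} is a pair of measurable maps: $f$ selects an $s$-subset of each $m$-set, and $\Lambda$ selects a list of $L$ subsets, each of size $s$, of each $(m+r)$-set. Its \textit{error} is
\[
\varepsilon=\Pr\big(f(X-D)\notin\Lambda(X)\big).
\]
Let $\varepsilon_{L,r}(\varphi)$ be the infimum of the limiting errors over sequences of schemes with $m\to\infty$ and $s/m\to\varphi$. By a diagonal argument, the infimum is attained and is lower semicontinuous in $\varphi$.

\begin{lemma}\label{reduction}
For $\varphi\in(0,1]$ and $r\ge1$,
\[
\Delta_L(\varphi,\lambda)\ge e^{-2\lambda}\frac{\lambda^r}{r!}\big(\varepsilon_{L,r}(\varphi)-\lambda\big).
\]
\end{lemma}

\begin{proof}
Take a rule of fidelity $\varphi$ and put $s=s_k-\lceil k^{2/3}\rceil$. It commits a block with fewer than $s$ members in $W$ with probability $o(1)$. The sets $A\cap B$, $A\setminus B$ and $B\setminus A$ are independent Poisson processes. Let $\mathcal E$ be the event that, within $W$, the second has exactly $r$ members and the third has none. Then $\Pr(\mathcal E)\to e^{-2\lambda}\lambda^r/r!$.

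Condition on $\mathcal E$, the seed and coins, both nodes' transactions outside $W$, and $m=|A\cap B\cap W|$. With probability tending to one, $|m-k|\le k^{2/3}$, and so $m\ge s$. The pair $(A\cap W,B\cap W)$ is now distributed as $(X,X-D)$. Replace each report by its $s$ oldest members if these lie in $W$, and by the node's $s$ oldest transactions otherwise. This defines a scheme. If the scheme errs, the round fails or commits a block with fewer than $s$ members in $W$. Hence $\Pr(\text{failure}\mid\mathcal E)\ge\varepsilon_{L,r}(\varphi)-o(1)$.

On $\mathcal E$, only the members of $M_c$ outside $W$ can be missing from $A$, each with probability $1-p$. Thus $\Pr(M_c\not\subseteq A\mid\mathcal E)\le\lambda$. The lemma follows from (\ref{floor}) and
\[
\Pr(\text{failure})\ge\Pr(M_c\not\subseteq A)+\Pr(\mathcal E)\big[\Pr(\text{failure}\mid\mathcal E)-\Pr(M_c\not\subseteq A\mid\mathcal E)\big].
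\]
\end{proof}

\subsection{The Cost of Fidelity}

Define
\[
\Psi_L(\varphi)=\varphi\cdot\max\{0,\,1-(L-1)(1-\varphi)\}.
\]
This is positive exactly when $\varphi>1-1/(L-1)$, and $\Psi_2(\varphi)=\varphi^2$.

\begin{proposition}\label{cost}
For all $L\ge2$, $\varphi\in[0,1]$ and $\lambda>0$,
\[
\Delta_L(\varphi,\lambda)\ge\tfrac14\Psi_L(\varphi)\lambda-2\lambda^2.
\]
If $L=2$ or $L-1$ is a prime power, then also
\[
\Delta_L(\varphi,\lambda)\le2\Psi_L(\varphi)\lambda+2\lambda^2,
\]
and so $\varphi$ is free if and only if $\varphi\le1-1/(L-1)$.
\end{proposition}

\begin{proof}
For $L=2$, the upper bound follows from Proposition \ref{two}. Otherwise use Proposition \ref{algebraic} with $Q=L-1$ and $r=2$, noting that $\varphi\ge1/2$ in its range and that $\Delta_L$ is monotone in $\varphi$.

The lower bound is trivial for $\varphi=0$. For $\varphi>0$, Lemma \ref{reduction} and $e^{-2\lambda}\ge1-2\lambda$ reduce it to showing that $\varepsilon_{L,1}(\varphi)\ge\Psi_L(\varphi)/4$. Fix a scheme with $r=1$ and $s\ge1$. Let $\mu$ be the uniform measure on $X$, and put
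\[
a=\frac{s}{m+1},\qquad t=1-a,\qquad b=at,\qquad\psi=a\big(1-(L-1)t\big).
\]
Write $S_x=f(X-x)$, and write $x\leftrightarrow y$ if $y\in S_x$ and $x\in S_y$.

\textit{Step 1: reports must overlap.} Draw $x,y,z$ independently from $\mu$ and consider
\[
\mathbf 1\{y\in S_x\}\big(\mathbf 1\{z\in S_x\}-a\big)\cdot\mathbf 1\{x\in S_y\}\big(\mathbf 1\{z\in S_y\}-a\big).
\]
When the three points are distinct, condition on $z$ and $Y=X-x-y$. Then $x$ and $y$ are independent and identically distributed, while $S_x=f(Y+y)$ and $S_y=f(Y+x)$. The product has the form $H(y)H(x)$, so its conditional expectation is a square.\footnote{Conditioning on a shared part to produce a square is the usual device in flag algebra arguments \citep{razborov2007}.} When the points are not distinct, the product vanishes unless $x\leftrightarrow y$ and $z\in\{x,y\}$. That event has probability at most $2a/(m+1)$, and on it the product is $-b$.

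The average over $z$ of the product of the two bracketed factors is $\mu(S_x\cap S_y)-a^2=b-\mu(S_x\setminus S_y)$. Therefore
\begin{equation}\label{overlap}
\E\Big[\mathbf 1\{x\leftrightarrow y\}\big(\mu(S_x\setminus S_y)-b\big)\Big]\le\frac{2ab}{m+1}.
\end{equation}

\textit{Step 2: a short list pushes reports apart.} Fix $X$, with list $S^1,\dots,S^L$. Let $C_j$ be the set of $x$ for which $j$ is the first index with $S_x=S^j$. Let $\varepsilon_X$ be the measure of the points in no $C_j$, so that $\E\varepsilon_X=\varepsilon$. Put
\[
n_{jl}=\mu(S^j\cap C_l),\qquad d_{jl}=\mu(S^j\setminus S^l)=d_{lj}.
\]
Since $C_l$ is disjoint from $S^l$,
\[
n_{jl}\le d_{jl}\le\min\{a,t\}\le2b,\qquad\sum_{l\ne j}n_{jl}\ge a-\varepsilon_X .
\]
For $0\le u,v\le d\le2b$, define
\[
g(u,v,d)=uv(d-b)-\tfrac12b^2(u+v-2b).
\]
This is affine in each of $u$ and $v$. Its values at the corners of $[0,d]^2$ are
\begin{equation}\label{corners}
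\begin{gathered}
g(0,0,d)=b^3,\qquad g(d,0,d)=g(0,d,d)=\tfrac12b^2(2b-d),\\
g(d,d,d)=(d-b)^2(d+b).
\end{gathered}
\end{equation}
Hence $g\ge0$. Let $G=\sum_{j\ne l}g(n_{jl},n_{lj},d_{jl})$, summing over ordered pairs.

The pairs $x\leftrightarrow y$ with $x\in C_j$ and $y\in C_l$ have measure $n_{jl}n_{lj}$, which is zero if $j=l$. Given $X$, their total contribution to the left side of (\ref{overlap}) is
\[
\sum_{j\ne l}n_{jl}n_{lj}(d_{jl}-b)=G+b^2\sum_{j\ne l}(n_{jl}-b)\ge G+Lb^2(\psi-\varepsilon_X).
\]
The other pairs with $x\leftrightarrow y$ have measure at most $2a\varepsilon_X$, and the integrand is at least $-b$. Taking expectations gives
\begin{equation}\label{main}
\E G+Lb^2(\psi-\varepsilon)-2ab\varepsilon\le\frac{2ab}{m+1}.
\end{equation}

\textit{Step 3: the bound.} Dropping $\E G$ and dividing by $ab$ yields
\[
\varepsilon\ge\frac{Lt}{Lt+2}\,\psi-\frac1{m+1}.
\]
We may assume $\psi>0$. If $Lt\ge2/3$, the right side is at least $\psi/4-1/(m+1)$. If $Lt<2/3$, then $\mu(C_j)\le t$ gives $\varepsilon\ge1-Lt>1/3$. Letting $m\to\infty$ and $a\to\varphi$ completes the proof.
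\end{proof}

For two guesses there is a simple way to see the obstacle. Take two confirmers who differ only in that one holds $x$ and the other holds $y$. With a probability bounded away from zero, the first reports $x$, the second reports $y$, and both report some randomly chosen third transaction $z$. A proposer who holds everything must allow for both of them, and also for a confirmer who missed $z$. These are three different reports.

\subsection{Why Finite Fields Are Needed}

Proposition \ref{cost} leaves open whether some other rule attains the bound when there is no field with $L-1$ elements. None does. We use two published results:
\begin{itemize}
\item If an exchangeable random partition of $\N$ has finitely many classes, then almost surely each class has a positive limiting density \citep{kingman1978}.
\item Consider a finite system of points and lines in which two points lie on exactly one line, every line has $Q+1\ge3$ points, and a line meeting two sides of a triangle away from their common vertex meets the third. If there are more than $Q^2+Q+1$ points, the system is a projective space over a division ring with $Q$ elements \citep{veblen1910}. In particular, $Q$ is a prime power.
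\end{itemize}

\begin{proposition}\label{prime}
If $L\ge3$ and $L-1$ is not a prime power, the supremum of the free fidelities is strictly less than $1-1/(L-1)$.
\end{proposition}

\begin{proof}
Let $Q=L-1\ge3$, and now write $t=1/Q$. Suppose that $\varepsilon_{L,1}(1-t)=0$. We show that $Q$ is a prime power. The proposition then follows from lower semicontinuity and Lemma \ref{reduction}.

\textit{Step 1: the shape of a list.} Take schemes with $s/m\to1-t$ and $\varepsilon\to0$. Then $\psi\to0$, so $\E G\to0$ by (\ref{main}). In the limit $b=t-t^2$ and $d\le t<2b$, so (\ref{corners}) shows that $g$ vanishes only at $u=v=d=b$. Hence, for $j\ne l$, both $n_{jl}$ and $d_{jl}$ tend to $t-t^2$ in probability.

It follows that $S^j\setminus S^l\subseteq C_l$ up to a set of vanishing measure. The $C_l$ are disjoint and cover almost all of $X$. Apart from a set of vanishing measure, each point is therefore omitted either by exactly one member of the list or by all of them. We say that it is in that member's \textit{petal} or in the \textit{core}, respectively. Petals have limiting measure $t-t^2$, and the core has limiting measure $t^2$.

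\textit{Step 2: an exact limit.} Take a set $U$ of $m+4$ independent uniform points, and sample $x_1,x_2,\dots$ independently from it. Any fixed number of these are distinct with probability tending to one. For $E\subset\N$, evaluate the scheme at $U-\{x_i:i\in E\}$, and denote the result by $\Lambda(E)$ if $|E|=3$ and by $f(E)$ if $|E|=4$. Record which of the resulting sets are equal and which $x_i$ each omits. These are countably many bits, so their law converges along a subsequence. The limit is exchangeable.

In the limit, call an equality class a \textit{report}, and let $T_S\subseteq\N$ be the set of indices that the report $S$ omits. Almost surely, the following hold for every $E$:
\begin{itemize}
\item If $|E|=3$, then $\Lambda(E)$ consists of $Q+1$ reports that omit $E$. Their petals and core partition $\N$, with densities $t-t^2$ and $t^2$.
\item If $|E|=4$, then $f(E)$ omits $E$ and belongs to $\Lambda(E-e)$ for each $e\in E$.
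\end{itemize}
The densities exist by de Finetti's theorem. They take the values in Step 1 because, before the limit, a frequency over $n$ fresh samples has conditional variance at most $1/n$. Note that for distinct $S,S'$ in one list, $T_S\cap T_{S'}$ is the core of that list.

For $D\subset\N$ with $|D|\le3$, let $\cP(D)$ be the union of the lists $\Lambda(E)$ with $E\supseteq D$. Let $K(D)=\bigcap_{S\in\cP(D)}T_S$, which contains $D$. For $|D|\le2$ we have:
\begin{equation}\label{spread}
\text{each }S\in\cP(D)\text{ lies in }\cP(D+j)\text{ for all $j$ in a set of density }t-t^2.
\end{equation}
Indeed, suppose $S\in\Lambda(E)$ with $E\supset D$, and take $e\in E-D$. For $j$ in the petal of $S$, we have $S=f(E+j)\in\Lambda(E-e+j)$.

By (\ref{spread}), $|\cP(D)|\le\sup_{j\notin D}|\cP(D+j)|/(t-t^2)$, so $\cP(\emptyset)$ is finite. Partition $\N$ into \textit{types} according to which reports omit each index. By Kingman's theorem, every type has positive density. Each $K(D)$ is a union of types, and so has positive density when $D\ne\emptyset$. Fix a realization with all these properties.

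\textit{Step 3: incidence.} We claim that, for $|D|\in\{1,2\}$ and $i\notin K(D)$,
\begin{equation}\label{incidence}
\{S\in\cP(D):i\in T_S\}=\cP(D+i).
\end{equation}
The right side is contained in the left. Suppose that some $S\in\cP(D)\setminus\cP(D+i)$ omits $i$, and choose $S'\in\cP(D)$ that does not omit $i$. In each case we contradict (\ref{spread}), using $t^2<t-t^2$.

First let $|D|=2$. Any two lists $\Lambda(D+j)$ and $\Lambda(D+j')$ share the report $f(D+j+j')$. If $\Lambda(D+j)$ contains $S'$, exactly one of its members omits $i$, and that member belongs to $\Lambda(D+i)$. The indices $j$ giving a particular member $S_1$ lie in $T_{S'}\cap T_{S_1}$, of density $t^2$. By (\ref{spread}), there are two such lists that give distinct members $S_1,S_2\in\Lambda(D+i)$.

Now let $\Lambda(D+j)$ contain $S$. It has two members that omit $i$, namely $S$ and $f(D+i+j)$, so all its members omit $i$. It meets the two lists just chosen, and must do so in $S_1$ and $S_2$. Thus every such $j$ lies in $T_{S_1}\cap T_{S_2}$, of density $t^2$, contradicting (\ref{spread}).

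Next let $|D|=1$, and fix $j'\notin D$ with $S'\in\cP(D+j')$. By the first case, the members of $\cP(D+j')$ that omit $i$ are exactly those of $\Lambda(D+j'+i)$. Take $j\notin D+j'$ with $S\in\cP(D+j)$. Since $S$ omits $i$ but is not in $\Lambda(D+j+i)$, the first case forces $i\in K(D+j)$. Every member of $\Lambda(D+j'+j)$ therefore omits $i$, and this list has the same members as $\Lambda(D+j'+i)$. So every such $j$ lies in the core of one fixed list, again contradicting (\ref{spread}).

\textit{Step 4: geometry.} We run one argument twice, first for $|D|=2$ and then for $|D|=1$. It uses the fact that all the sets $K(D+i)$, $i\notin D$, have a common density $u$. For $|D|=2$ we have $u=t^2$. The first run will show that $u=t^3$ for $|D|=1$. Let $\kappa>0$ be the density of $K(D)$.

Call the sets $K(D+i)\setminus K(D)$, for $i\notin K(D)$, \textit{points}. If $j$ belongs to such a set, (\ref{incidence}) gives $\cP(D+i)\subseteq\cP(D+j)$, and hence $K(D+j)\subseteq K(D+i)$. These are unions of types with equal density, so they coincide. Thus the points partition $\N\setminus K(D)$, and each has density $u-\kappa>0$. By (\ref{incidence}), $T_S\setminus K(D)$ is a union of points for each $S\in\cP(D)$.

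The \textit{line} through two points consists of the points lying in every $T_S$, $S\in\cP(D)$, that contains both. Choose indices $i,j$ in the two points. If $|D|=2$, there is exactly one such $S$, since $j$ is in a petal of $\Lambda(D+i)$. If $|D|=1$, two applications of (\ref{incidence}) show that they are the $Q+1$ members of $\Lambda(D+i+j)$. As the number does not depend on the pair, any two points of a line determine that same line. A line together with $K(D)$ has density $Qu$, so it has
\[
\rho=\frac{Qu-\kappa}{u-\kappa}>Q
\]
points.

Define a \textit{plane} to be the set of all points if $|D|=2$, and the set of points in some $T_S$, $S\in\cP(D)$, if $|D|=1$. A plane contains the line through any two of its points. Any three points lie in a plane: for $|D|=1$, take $S=f(D+i+j+l)$. A plane together with $K(D)$ has density $Q^2u$. Each of its points therefore lies on
\[
\frac{Q^2u-u}{Qu-u}=Q+1
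\]
of its lines. Joining the points of a line to a coplanar point off that line gives $\rho\le Q+1$. Hence $\rho=Q+1$, and any two lines in a plane meet. Solving for $\kappa$ gives $\kappa=u/Q$, which is $t^3$ in the first run, as required.

In the second run, a line meeting two sides of a triangle away from their common vertex lies in a plane with the triangle, and so meets the third side. There are $(1-t^4)/(t^3-t^4)=Q^3+Q^2+Q+1$ points. By the theorem of Veblen and Young, $Q$ is a prime power.
\end{proof}

The conclusion resembles the bound of \cite{kung1993} for matroids with no long line, which in rank at least four is attained only by projective geometries. Here no matroid is assumed. The geometry is forced by the requirement that the proposer almost always guess correctly.

\subsection{Dealing with Several Missed Transactions}

With $Q+1$ guesses, the algebraic rule corrects one loss by the confirmer. Longer lists correct more. At fidelity $1-1/Q$, the list lengths in Proposition \ref{algebraic} are exactly the right ones.

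\begin{proposition}\label{several}
Let $Q$ be a prime power and $L\ge1$, and let $r$ be the least integer with $1+Q+\dots+Q^r>L$. Then $\Delta_L(1-1/Q,\lambda)=\Theta(\lambda^r)$ as $\lambda\to0$, with constants depending on $Q$ and $L$.
\end{proposition}

\begin{proof}
Proposition \ref{algebraic} gives the upper bound. Put $N_r=Q+\dots+Q^r$ and $N_0=0$. By Lemma \ref{reduction} and monotonicity in $L$, it is enough to show that $\varepsilon_{L,r}(1-1/Q)>0$ for $L=N_r$.

We begin with a weighted form of the covering recursion of \cite{schonheim1964}. Take a finite probability space in which every point has positive mass. Suppose that every set of at most $r$ points lies in one of $n$ given sets, each of mass at most $1/Q$. We claim that $n\ge N_r$, and that $n>N_r$ if all the masses are below $1/Q$. This is clear for $r=0$. For $r\ge1$, delete a point $x$ and renormalize. The sets that contained $x$ now have mass below $1/Q$, and they cover all sets of at most $r-1$ points. By induction there are at least $N_{r-1}+1=N_r/Q$ of them. Averaging over $x$, the $n$ masses sum to at least $N_r/Q$, which proves the claim.

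Suppose now that a sequence of schemes has $s/m\to1-1/Q$ and $\varepsilon\to0$. For the list $S^1,\dots,S^L$ at $X$, let $w(X)$ be the distribution of $\{j:x\notin S^j\}$ for uniform $x\in X$. Let $\mathcal W$ be the compact set of distributions on subsets of $\{1,\dots,L\}$ under which each $j$ appears with probability at most $1/Q$, and $r$ independent draws always have a common member. A correct guess must omit all of $D$, and sampling with and without replacement differ by $o(1)$. Hence $\mathcal W$ is nonempty and $w(X)$ approaches it in probability.

The claim has two consequences for $w\in\mathcal W$. First, the full set $\{1,\dots,L\}$ has mass zero, since otherwise deleting it would give $L>N_r$. So the expected fraction of $X$ omitted by the whole list tends to zero. Second, each $j$ is the only common member of the $r$ draws with positive probability, since otherwise $L-1$ sets would suffice. By compactness, there is therefore a constant $\delta>0$ such that, with probability tending to one,
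\begin{equation}\label{popular}
\Pr\big(f(X-D)=S\mid X\big)\ge\delta\quad\text{for every }S\in\Lambda(X).
\end{equation}

Take a set $U$ of $m+r+1$ independent uniform points. Choose uniformly a point $x\in U$, an $r$-set $D\subseteq U-x$, and a point $y\in D$. The event $f(U-x-D)\notin\Lambda(U-y)$ has probability $\varepsilon$. Call $x$ regular if this event has probability at most $\delta/2$ given $(U,x)$, and (\ref{popular}) holds at $U-x$. By Markov's inequality, $x$ is regular with probability tending to one.

If $x$ is regular, each member of $\Lambda(U-x)$ belongs to $\Lambda(U-y)$ for at least $\delta(m+r)/2$ values of $y$. At most $4L/\delta$ sets are listed that often. For each $U$, the regular points thus produce at most $J=(4L/\delta)^L$ different lists. By the Cauchy--Schwarz inequality, two distinct uniform points $x,y\in U$ have $\Lambda(U-x)=\Lambda(U-y)$ with probability at least $1/J-o(1)$. When they do, $y$ is omitted by the whole list at $U-x$. This contradicts the first consequence above.
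\end{proof}

For example, to retain half of the true block with avoidable failure of order $\lambda^2$, $\lambda^3$ or $\lambda^4$, the least numbers of guesses are $3$, $7$ and $15$.

\section{Concluding Remarks}

When mempools differ, a mechanism that rewards exact agreement gives its nodes a reason to depart from the true block even if neither has any private interest in the contents. In our model, the length of the challenge stage determines how far they must depart to make failure as rare as possible at first order. One additional guess raises the free fraction of the true block from none to a half, and further guesses bring it arbitrarily close to one.

Several questions remain. We have not found the exact free fraction when $L-1$ is not a prime power, nor the exact constant in Proposition \ref{cost}. Correlated losses, such as those caused by a lagging connection, may give different answers. Finally, our results describe what two nodes can achieve. Inducing them to select the most faithful of the efficient conventions, especially when some prefer particular blocks, is a further design problem.

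\newpage
\end{document}
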